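# A Short Regret Analysis of Online Feature Selection by Adaptive Sub-gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** B-ARDA and B-AMD, due to Zhai, Wang, Koriche and Gao, select features online by truncating the iterates of two adaptive sub-gradient methods. We give a short, self-contained proof of the main result about them, the regret bound for B-ARDA. One scalar inequality pays for both the truncation and the movement of the iterates, and one telescoping sum finishes the argument. No conjugate function, dual norm or square-root summation lemma is needed. The proof allows sub-gradients twice as large as before, and this threshold is optimal. The same inequality yields the bound for B-AMD. Both published statements need small corrections, which we show to be unavoidable.

**Keywords:** online feature selection, adaptive sub-gradient methods, regret analysis

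## 1 Introduction

A learner working on a high-dimensional stream can often afford only a few features at a time. In online feature selection this limit is a budget $B$. At each round, the learner commits to a linear predictor with at most $B$ nonzero weights and then pays a convex loss.

Zhai et al. [13] meet the budget by following each adaptive sub-gradient step [2] with a truncation. Their main theorem bounds the regret of the dual averaging version, B-ARDA, by the usual adaptive bound plus a truncation term. A second theorem treats the mirror descent version, B-AMD.

Two routes to the main theorem are available. The published one uses Fenchel conjugates. A shorter one can be assembled from primal analyses of Follow-the-Regularized-Leader (FTRL). Both have two stages: they first bound the regret in terms of dual norms of the sub-gradients, and then estimate two different sums of those norms. We show that the dual norms, and with them the second stage, can be avoided. This paper makes three contributions:

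1. The B-ARDA bound is proved from convexity and the inequality $2\sqrt{pq}\le p+q$. No outside result is invoked, and the same tools give the B-AMD bound.
2. The hypothesis $\|g_t\|_\infty\le\delta$ is relaxed to $\|g_t\|_\infty\le2\delta$, where the factor 2 is optimal. The largest truncation error is replaced by the root mean square of the errors.
3. The statements are repaired. In [13], Theorem 1 omits a square and two conditions on the regularizer that its proof uses, and Theorem 2 omits an initial term. Counterexamples show that each repair is necessary.

Section 2 compares the available proofs, and Section 3 fixes the setting. Section 4 states the results, and Section 5 gives the counterexamples. Section 6 concludes. The complete proofs are in two short appendices.

## 2 Related work

Dual averaging was introduced by Nesterov [7] and extended to regularized losses by Xiao [12]. Adaptive coordinate-wise step-sizes are due to Duchi et al. [2] and to McMahan and Streeter [6]. The only published analysis of B-ARDA that we know is the original one, so Table 1 also lists the shortest proof that we can assemble from the general literature. The notation is defined in Section 3.

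**Table 1.** Routes to the B-ARDA bound

| Route | Tools for one round | Remaining steps |
|---|---|---|
| Conjugate [2, 13] | Fenchel conjugate, its gradient, duality of strong convexity and smoothness | (a)–(d) below |
| Primal, assembled from [3, 5, 8] | quadratic growth, Fenchel–Young inequality | (a)–(d) below |
| This paper | quadratic growth, Lemma 1 | choice of one scalar |

*Conjugate analysis.* Following [2], Zhai et al. track the conjugate of the regularizer. They arrive at the two sums $\sum_t\langle g_t,H_{t-1}^{-1}g_t\rangle$ and $\sum_t\langle g_t,w_t-z_t\rangle$, which take four further steps to bound:

- (a) Hölder's inequality in each round;
- (b) the Cauchy–Schwarz inequality across rounds;
- (c) the comparison $H_{t-1}\succeq\operatorname{diag}(s_t)$, which shifts the index;
- (d) the summation lemma $\sum_t g_{t,i}^2/s_{t,i}\le2s_{T,i}$ [2, Lemma 4], which goes back to Auer et al. [1].

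*Primal analysis.* Conjugates can be avoided by tracking the minimum value of the FTRL objective and using quadratic growth around the minimizer. This refines the be-the-leader argument [4]. It appears in McMahan's Strong FTRL Lemma and its applications [5], in Joulani et al. [3] and in Orabona [8]. Weibel et al. [11] give a potential-function version. We borrow this idea and claim no credit for it. Applied to B-ARDA, these analyses lead to the same two sums, so steps (a)–(d) remain.

*Differences of squares.* The factorization $b^2-a^2=(b+a)(b-a)$ gives a well-known proof of (d). Recent instances are [9, Appendix E.2] and [10, Lemma 5].

Our proof differs by applying this factorization directly to the inner product $\langle g_t,x\rangle$. The resulting inequality takes the place of Fenchel–Young, and its remainder already telescopes. It also applies to the truncation error, so none of (a)–(d) is needed afterwards. Step (c) is the one that loses the factor 2 in the hypothesis. From [13] we keep the splitting $w_t=z_t+(w_t-z_t)$ and, for B-AMD, the estimate of the cost of one truncation.

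## 3 Notation and Problem Setting

Fix a horizon $T$, a budget $B$, a step-size $\eta>0$ and an offset $\delta\ge0$. At round $t$ the learner plays $w_t\in\mathbb R^d$ with $\|w_t\|_0\le B$. It pays $l_t(w_t)=f_t(w_t)+\varphi(w_t)$, where $f_t,\varphi:\mathbb R^d\to\mathbb R$ are convex, and receives a sub-gradient $g_t$. For $t\ge0$, put

$$
s_{t,i}=\Big(\sum_{k=1}^t g_{k,i}^2\Big)^{1/2},\qquad S_t=\sum_{i=1}^d s_{t,i},\qquad H_t=\delta I+\operatorname{diag}(s_t),\qquad \psi_t(x)=\tfrac12\langle x,H_tx\rangle .
$$

Thus $S_0=0$ and $\psi_t\ge\psi_{t-1}$. We write $\Delta_t=S_t-S_{t-1}$. In [13], $S_T$ is written $\sum_i\|g_{1:T,i}\|_2$.

Both algorithms start at $w_1=z_1=0$. After round $t$ they compute a vector $z_{t+1}$, and obtain $w_{t+1}$ by keeping $B$ of its coordinates and setting the others to zero. The *regret* against $w^*\in\mathbb R^d$ is

$$
\mathcal R^T(w^*)=\sum_{t=1}^T\big(l_t(w_t)-l_t(w^*)\big).
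$$

This is the quantity estimated by the proofs in [13]. Taking $w^*$ to be a best $B$-sparse predictor gives the budgeted regret defined there.

## 4 B-ARDA and B-AMD

Both analyses use the following inequality.

**Lemma 1.** *If $\|g_t\|_\infty\le2\delta$, then for all $x\in\mathbb R^d$ and $c>0$,*

$$
\langle g_t,x\rangle\le\frac1c\,\psi_{t-1}(x)+c\,\Delta_t .
$$

*With $\psi_t$ in place of $\psi_{t-1}$, the inequality holds for every $g_t$.*

### 4.1 B-ARDA and its regret analysis

B-ARDA takes $\delta>0$ and $g_t\in\partial f_t(w_t)$, and sets

$$
z_{t+1}=\arg\min_{u\in\mathbb R^d}F_t(u),\qquad F_t(u)=\sum_{k=1}^t\big(\langle g_k,u\rangle+\varphi(u)\big)+\frac1\eta\psi_t(u). \tag{1}
$$

This is the objective of [13] multiplied by $t/\eta$. Formula (1) also holds for $t=0$, with $F_0(z_1)=0$. The truncation keeps the $B$ coordinates with the largest values of $H_{t,ii}z_{t+1,i}^2$.

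The proof in [13] uses two properties of the regularizer, which we make explicit:

$$
\varphi(w_t)\le\varphi(z_t)\quad(t\le T+1),\qquad\qquad\varphi(0)\le\varphi(w_{T+1}). \tag{2}
$$

Both hold whenever setting coordinates to zero cannot increase $\varphi$. This covers the $\ell_p$ norms and the regularizer $\frac\lambda2\|\cdot\|_2^2$ used in [13].

**Theorem 1.** *Assume (2) and $\max_{t\le T}\|g_t\|_\infty\le2\delta$. Let $\xi_t^2=\langle w_t-z_t,H_{t-1}(w_t-z_t)\rangle$. Then B-ARDA satisfies, for every $w^*\in\mathbb R^d$,*

$$
\mathcal R^T(w^*)\le\frac1\eta\psi_T(w^*)+\eta S_T+\sqrt{2S_T\sum_{t=1}^T\xi_t^2}. \tag{3}
$$

*In particular, if $\xi_t\le\xi$ for all $t\le T$, then*

$$
\mathcal R^T(w^*)\le\frac\delta{2\eta}\|w^*\|_2^2+\Big(\frac1{2\eta}\|w^*\|_\infty^2+\eta\Big)S_T+\xi\sqrt{2TS_T}. \tag{4}
$$

Lemma 1 and Theorem 1 are proved in Appendix 1.

Inequality (4) is Theorem 1 of [13], with the same constants, a weaker hypothesis on the sub-gradients, and one correction. The printed bound has $\|w^*\|_\infty$ where (4) has $\|w^*\|_\infty^2$, because the square is dropped in the estimate of $\psi_T(w^*)$. The printed form follows from (4) when $\|w^*\|_\infty\le1$. It is false in general (Example 1).

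### 4.2 B-AMD and its regret analysis

B-AMD takes $g_t\in\partial f_t(w_t)+\partial\varphi(w_t)$ and lets $z_{t+1}$ minimize $\eta\langle g_t,u\rangle+\psi_t(u-w_t)$ over $u$. Equivalently,

$$
H_t(w_t-z_{t+1})=\eta g_t. \tag{5}
$$

The truncation keeps the $B$ coordinates with the largest values of $H_{t,ii}|z_{t+1,i}|$.

**Theorem 2.** *Let $\xi_t=\sum_iH_{t,ii}|z_{t+1,i}-w_{t+1,i}|$. For every $w^*\in\mathbb R^d$, with $D=\max_{t\le T}\|w^*-w_t\|_\infty$, B-AMD satisfies*

$$
\mathcal R^T(w^*)\le\frac\delta{2\eta}\|w^*\|_2^2+\frac1\eta\|w^*\|_\infty\sum_{t=1}^T\xi_t+\Big(\frac{D^2}{2\eta}+\eta\Big)S_T. \tag{6}
$$

Appendix 2 contains the proof. For $\delta=0$, this is exactly Theorem 2 of [13]. For $\delta>0$, the printed statement lacks the first term, which cannot be dropped (Example 3).

## 5 Examples

In each example, $w^*$ is a best $B$-sparse predictor, so the conclusions also apply to the budgeted regret. When $d=B=1$, nothing is truncated and $\xi_t=0$.

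### 5.1 Comparison with the published statements

**Example 1 (the square).** Run B-ARDA with $d=B=\delta=\eta=1$, $\varphi=0$, $f_t(w)=|w-n|$, $T=n^2$ and $w^*=n$. By induction, $g_t=-1$ and

$$
w_t=\frac{t-1}{1+\sqrt{t-1}}\le\sqrt{t-1}<n\qquad(t\le T).
$$

The regret is therefore at least $n^3-\int_0^{n^2}\sqrt x\,dx=n^3/3$. Since $S_T=n$, the bound (4) without the square equals $n^2+n$. It fails for every integer $n\ge4$.

**Example 2 (the regularizer).** Let $\delta=\eta=B=1$. Neither condition in (2) can be omitted.

For the first condition, take $d=T=2$, $\varphi(a,b)=10|a-b|$, $f_1(a,b)=|a+b-1|$, $f_2=0$ and $w^*=0$. Then $z_2=(\frac12,\frac12)$ and, up to symmetry, $w_2=(\frac12,0)$. Hence $S_2=2$ and $\xi^2=\frac12$. The second condition holds, but the regret is $5$ and the right side of (4) is $4$.

For the second condition, take $d=T=1$, $f_1=0$, $\varphi(w)=|w-1|$ and $w^*=1$. The first condition holds, but the regret is $1$ and the right side of (4) is $\frac12$.

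**Example 3 (the initial term).** Run B-AMD with $d=B=\eta=1$, $\delta=2T$, $\varphi=0$, $f_t(w)=|w-1|$ and $w^*=1$. Each step moves to the right by at most $1/(2T)$, so $0\le w_t\le\frac12$ and the regret is at least $T/2$. Without its first term, the bound (6) equals $\frac32\sqrt T$. It fails for $T\ge10$.

### 5.2 Optimality of the condition on sub-gradients

**Example 4.** Fix $a>2\delta$. Run B-ARDA with $d=B=1$, $\varphi=0$, $T=n+1$ and $f_t(w)=g_tw$, where $g_1=\dots=g_n=-a/n$ and $g_{n+1}=a$. Every fixed predictor has total loss zero, and we take $w^*=0$. For $0\le k\le n$,

$$
w_{k+1}=\frac{\eta ka/n}{\delta+a\sqrt k/n}\le\frac{\eta ka}{n\delta}.
$$

The first $n$ losses thus sum to at least $-\eta a^2/(2\delta)$, and

$$
\mathcal R^T(0)\ge\frac{\eta a^2}{\delta+a/\sqrt n}-\frac{\eta a^2}{2\delta}\ \longrightarrow\ \frac{\eta a^2}{2\delta}>\eta a\qquad(n\to\infty).
$$

The right sides of (3) and (4) both equal $\eta a\sqrt{1+1/n}$, which tends to $\eta a$. So Theorem 1 becomes false if $2\delta$ is replaced by any larger threshold.

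## 6 Conclusion

The regret bound of B-ARDA follows from quadratic growth at a minimizer and two applications of one scalar inequality. The argument keeps the constants of the corrected statement and holds up to the optimal threshold $\|g_t\|_\infty\le2\delta$. The same inequality handles B-AMD. Like the original bounds, ours are sublinear only when the truncation errors are small enough. It would be useful to find conditions on the data that guarantee this.

## Appendix 1: Proof of Theorem 1

*Proof of Lemma 1.* Fix a coordinate $i$, and put $a=s_{t-1,i}$ and $b=s_{t,i}$. Since $g_{t,i}^2=(b+a)(b-a)$, the inequality $2\sqrt{pq}\le p+q$ gives

$$
g_{t,i}\,x_i\le\frac{a+b}2\cdot\frac{x_i^2}{2c}+c\,(b-a).
$$

If $|g_{t,i}|\le2\delta$, then $b\le a+2\delta$, so $\frac{a+b}2\le a+\delta=H_{t-1,ii}$. In all cases, $\frac{a+b}2\le b\le H_{t,ii}$. Summing over $i$ proves both claims. ∎

*Proof of Theorem 1.* We first check the standard quadratic growth inequality

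$$
F_{t-1}(z_{t+1})-F_{t-1}(z_t)\ge\frac1\eta\psi_{t-1}(z_t-z_{t+1}). \tag{7}
$$

The function $G(u)=F_{t-1}(u)-\frac1\eta\psi_{t-1}(u-z_t)$ is convex, because $\psi_{t-1}(u)-\psi_{t-1}(u-z_t)$ is affine in $u$. Let $x=z_{t+1}-z_t$ and $0<\varepsilon\le1$. Since $G$ is convex and $z_t$ minimizes $F_{t-1}$,

$$
G(z_{t+1})-G(z_t)\ge\frac{G(z_t+\varepsilon x)-G(z_t)}\varepsilon\ge-\frac\varepsilon\eta\psi_{t-1}(x).
$$

Letting $\varepsilon\to0$ gives (7).

Now fix $c>0$. For $1\le t\le T$,

$$
\begin{aligned}
F_t(z_{t+1})-F_{t-1}(z_t)
&\ge_1\varphi(z_{t+1})+\langle g_t,z_{t+1}\rangle+\frac1\eta\psi_{t-1}(z_t-z_{t+1})\\
&\ge_2\varphi(z_{t+1})+\langle g_t,z_t\rangle-\eta\Delta_t\\
&\ge_3\varphi(z_{t+1})+\langle g_t,w_t\rangle-(\eta+c)\Delta_t-\frac{\xi_t^2}{2c}.
\end{aligned}
$$

Here $\ge_1$ uses (1), $\psi_t\ge\psi_{t-1}$ and (7). Step $\ge_2$ is Lemma 1 for $z_t-z_{t+1}$ with parameter $\eta$. Step $\ge_3$ is Lemma 1 for $w_t-z_t$ with parameter $c$.

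Sum over $t$. The left side telescopes to $F_T(z_{T+1})$, which is at most $F_T(w^*)$. On the right, $\sum_t\Delta_t=S_T$, and $\sum_t\varphi(z_{t+1})\ge\sum_t\varphi(w_t)$ by (2). Since $g_t\in\partial f_t(w_t)$, we obtain

$$
\mathcal R^T(w^*)\le\sum_{t=1}^T\big(\langle g_t,w_t-w^*\rangle+\varphi(w_t)-\varphi(w^*)\big)\le\frac1\eta\psi_T(w^*)+(\eta+c)S_T+\frac1{2c}\sum_{t=1}^T\xi_t^2 .
$$

Taking the infimum over $c>0$ gives (3). Finally, (4) follows from $2\psi_T(w^*)\le\delta\|w^*\|_2^2+\|w^*\|_\infty^2S_T$ and $\sum_t\xi_t^2\le T\xi^2$. ∎

## Appendix 2: Proof of Theorem 2

*Proof.* Put $x=w_t-z_{t+1}$, so that $H_tx=\eta g_t$ by (5). Expanding $\psi_t(w_t-w^*-x)$ gives the usual mirror descent identity

$$
\eta\langle g_t,w_t-w^*\rangle=\psi_t(x)+\psi_t(w_t-w^*)-\psi_t(z_{t+1}-w^*).
$$

We bound the three terms in turn.

1. Lemma 1 with $c=\eta$ gives $2\psi_t(x)=\eta\langle g_t,x\rangle\le\psi_t(x)+\eta^2\Delta_t$. Hence $\psi_t(x)\le\eta^2\Delta_t$.
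2. The matrix $H_t-H_{t-1}$ is diagonal and nonnegative, with trace $\Delta_t$. Hence $\psi_t(w_t-w^*)\le\psi_{t-1}(w_t-w^*)+\frac12D^2\Delta_t$.
3. On a coordinate set to zero, $(w_i^*)^2\le(z_{t+1,i}-w_i^*)^2+2|w_i^*||z_{t+1,i}|$, and the other coordinates are unchanged. Hence $\psi_t(z_{t+1}-w^*)\ge\psi_t(w_{t+1}-w^*)-\|w^*\|_\infty\xi_t$.

Since $g_t\in\partial l_t(w_t)$, it follows that

$$
\eta\big(l_t(w_t)-l_t(w^*)\big)\le\psi_{t-1}(w_t-w^*)-\psi_t(w_{t+1}-w^*)+\Big(\frac{D^2}2+\eta^2\Big)\Delta_t+\|w^*\|_\infty\xi_t .
$$

Sum over $t$, and use $\psi_0(w_1-w^*)=\frac\delta2\|w^*\|_2^2$ and $\psi_T\ge0$. Dividing by $\eta$ gives (6). ∎

## References

1. Auer, P., Cesa-Bianchi, N., Gentile, C.: Adaptive and self-confident on-line learning algorithms. J. Comput. Syst. Sci. **64**(1), 48–75 (2002)
2. Duchi, J.C., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. J. Mach. Learn. Res. **12**, 2121–2159 (2011)
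3. Joulani, P., György, A., Szepesvári, C.: A modular analysis of adaptive (non-)convex optimization: Optimism, composite objectives, and variational bounds. In: Proc. ALT (2017). arXiv:1709.02726
4. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. J. Comput. Syst. Sci. **71**(3), 291–307 (2005)
5. McMahan, H.B.: A survey of algorithms and analysis for adaptive online learning. J. Mach. Learn. Res. **18** (2017). arXiv:1403.3465
6. McMahan, H.B., Streeter, M.: Adaptive bound optimization for online convex optimization. In: Proc. COLT (2010)
7. Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. **120**(1), 221–259 (2009)
8. Orabona, F.: Online learning: A modern introduction using convex optimization. arXiv:1912.13213
9. Ou, W., Wang, X.: Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729 (2026)
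10. Prakhya, K., Wang, Z., Yurtsever, A.: Primal-dual adaptive subgradient methods. arXiv:2610.28300 (2026)
11. Weibel, J., Gaillard, P., Koolen, W.M., Taylor, A.: Optimized projection-free algorithms for online learning: Construction and worst-case analysis. arXiv:2506.05855 (2025)
12. Xiao, L.: Dual averaging methods for regularized stochastic learning and online optimization. J. Mach. Learn. Res. **11**, 2543–2596 (2010)
13. Zhai, T., Wang, H., Koriche, F., Gao, Y.: Online feature selection by adaptive sub-gradient methods. In: Proc. ECML PKDD (2018)
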